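# A Speed Limit for Speciation and Collapse in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The backward dynamics of a diffusion model commits to a class (speciation) and then, under the exact empirical score, to a training point (collapse). We ask how abrupt such a commitment can be. We prove a speed limit that holds for all data and all classes: per unit of log-noise, the probability that two cloned trajectories end in the same class changes by at most the square root of a harmonic mean of the past entropy production. For $n$ training points in dimension $d$, we find the optimal constant for the probability that the currently most likely class is the final one. Its largest possible slope is $(1+o(1))\sqrt{(d/\pi)\tanh(\log n/d)}$, however $n$ and $d$ diverge, and it never exceeds $\sqrt{\log n/\pi}$. Random points in a thin shell attain the limit. When $\log n$ is proportional to $d$, only datasets with the excess entropy of Gaussian data can attain it. In particular, increasing the dimension at fixed $n$ cannot make any transition sharp.

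## Introduction

Diffusion models generate data by reversing a noising process [1, 2]. Biroli, Bonnaire, de Bortoli and Mézard [3] showed that, under the exact empirical score, a backward trajectory makes two kinds of decisions. It chooses a class at *speciation* and a training point at *collapse*. They observe these decisions by duplicating a trajectory and recording whether the two clones meet the same fate. They also locate the collapse through the last change of the nearest training point, and through the vanishing of an excess entropy.

In their solvable model the collapse becomes a sharp threshold. On images it is a cross-over with a spread of collapse times, even in dimension $12\,288$. Could a better arranged dataset of the same size collapse abruptly? Could a suitable choice of classes make speciation abrupt? Both questions ask whether the excess entropy constrains the slope of the cloning curves, and not only their position.

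Later work has located these transitions for general classes and models [4–6]. It has also confined them to windows determined by the geometry of clusters [7, 8]. Results of this kind, like the threshold theorem for codes of [9], show that a transition is narrow under assumptions on the data. We seek the opposite inequality, with no such assumption.

The closest results come from information theory and statistics. Loyka, Kostina and Gagnon [10] bounded the slope of the error probability of any constellation. In our units their bound is asymptotic to $\sqrt{d/\pi}$. Dytso et al. [11] obtained the scale $d^{-1/2}$ for the transition of the mean-square error. Axelrod et al. [12] showed that a sample can be enlarged undetectably using an estimate built from part of it. For Gaussian means the relative gain is of order $d^{-1/2}$, or $(k\log d)^{-1/2}$ if the mean is $k$-sparse, and their argument can be adapted to give the order $(\log n)^{-1/2}$ for $n$ possible means.

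Our method is a continuous-time relative of that idea. It yields a bound in terms of entropy production, the optimal constant for every ratio of $\log n$ to $d$, and a constraint on the extremal data. We first state the results and examine Gaussian data. We then explain the general mechanism and evaluate the bounds for the experiments of [3]. Complete proofs are in the SI Appendix.

## Main Results and Setting

A data point $a\in\mathbb R^d$ with law $P_0$ is noised by the Ornstein–Uhlenbeck process of [3]. Given $a$, the point $x_t$ is Gaussian with mean $e^{-t}a$ and variance $\Delta_t=1-e^{-2t}$ per coordinate. The backward process is the exact time reversal, started at $t=\infty$. We measure time by the logarithm of the noise-to-signal amplitude,
$$\theta=\tfrac12\log(e^{2t}-1),\qquad \partial_\theta=\Delta_t\,\partial_t .$$
Thus $\theta\simeq t$ at large times. Bounds on derivatives are understood almost everywhere.

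Divide the data into finitely many classes in any way. Let $p_k$ be the probability, given $x_t$, that the trajectory ends in class $k$, and define
$$\phi=\mathbb E\sum_k p_k^2,\qquad \psi=\mathbb E\max_k p_k .$$
The function $\phi$ is the cloning probability of [3]. The function $\psi$ is its analogue for many clones: the expected fraction that end in the most popular class.

Let $I$ be the mutual information between $a$ and $x_t$. The *entropy production* is $R=-\partial_\theta I$. Its harmonic mean $\bar R$ over the past of the backward process is defined by
$$\frac1{\bar R(\theta)}=\int_0^\infty\frac{4e^{-4v}}{R(\theta+v)}\,dv .$$

**Theorem 1 (Speed limit).** *Let $P_0$ have a finite second moment and not be a point mass. For every choice of classes,*
$$|\partial_\theta\phi|\le 2\sqrt{\bar R\,\phi(1-\phi)},\qquad |\partial_\theta\psi|\le\sqrt{2\bar R\,\psi(1-\psi)},\qquad \bar R\le d\tanh(I/d). \tag{1}$$
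*For two classes, $\phi(1-\phi)$ can be replaced by $(2\phi-1)(1-\phi)$.*

In particular $|\partial_\theta\phi|\le\sqrt I$. To decide even one bit within a window of width $\delta$, the process must have produced at least of order $\delta^{-2}$ nats.

A *training set* consists of $n\ge2$ distinct points $a_1,\dots,a_n$, with $P_0$ uniform on them. Put
$$\alpha=\frac{\log n}{d},\qquad D=d\tanh\alpha .$$
The number $D$ is comparable to $\min(d,\log n)$. The empirical excess entropy density of [3] is $f^e=\alpha-I/d$, so that $R=d\,\partial_\theta f^e$ and $\bar R\le D$.

When each point is its own class, we write $\phi_C$ and $\psi_C$. Then $\psi_C$ is the probability that the current nearest training point is the final one. Here distances are measured to the contracted points $e^{-t}a_\mu$, which makes no difference if all norms are equal. Let $\hat\theta_C$ be the last time of the backward process at which two points tie for nearest. This is when the nearest point last changes.

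Let $\Phi$ be the standard normal distribution function, and let $U=\Phi'\circ\Phi^{-1}$.

**Theorem 2 (Training sets).** *For every training set and every choice of classes:*

*(a) $|\partial_\theta\psi|\le\sqrt{\log n/\pi}$.*

*(b) $|\partial_\theta\psi|\le\sqrt{2D}\,U(\psi)+2D^{1/4}+1$.*

*(c) The time $\hat\theta_C$ has a density, which is at most $2|\partial_\theta\psi_C|$.*

*(d) $d\,|\partial_\theta^2f^e|\le C D^{3/2}$, with $C$ a universal constant.*

The main term in (b) is the slope of a Gaussian profile of width $1/\sqrt{2D}$. This profile does occur.

**Theorem 3 (Attainment).** *Let $n,d\to\infty$ in any way. Draw the training points independently from the standard Gaussian conditioned on $\big||a|^2-d\big|\le\sqrt{d/D}$. Put $\theta_C=-\frac12\log(e^{2\alpha}-1)$. For fixed $x$ and $\theta=\theta_C-x/\sqrt{2D}$, the three quantities*
$$\phi_C(\theta),\qquad\psi_C(\theta),\qquad\mathbb P(\hat\theta_C\ge\theta)$$
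*converge in probability to $\Phi(x)$. Consequently, with the supremum over all training sets, classes and times,*
$$\sup|\partial_\theta\psi|=(1+o(1))\sqrt{\frac d\pi\tanh\frac{\log n}d}. \tag{2}$$
*The supremum of $|\partial_\theta\phi|$ lies between $(1-o(1))\sqrt{D/\pi}$ and $\sqrt D$, and the order in Theorem 2(d) is optimal.*

**Theorem 4 (Rigidity).** *Let $d\to\infty$ and $\alpha\to\alpha_0\in(0,\infty)$. Suppose that a sequence of training sets with classes satisfies $|\partial_\theta\psi|\ge(1-o(1))\sqrt{D/\pi}$ at times $\theta_d$. Then, uniformly in $\theta$,*
$$f^e(\theta)=\Big[\alpha-\tfrac12\log\big(1+(e^{2\alpha}-1)e^{-2(\theta-\theta_d)}\big)\Big]_++o(1).$$

This is the curve found in [3] for Gaussian clusters, with collapse time $\theta_d$. A decision taken at maximal speed must therefore be taken at the collapse.

## Analysis of Gaussian data

**Speciation.** For data with covariance $C_0$, one has $I\le\frac12e^{-2\theta}\operatorname{tr}C_0$. Let $\Lambda$ be the top eigenvalue of $C_0$. In the two-cluster model of [3], $\operatorname{tr}C_0/\Lambda$ is bounded, so $I=O(1)$ around the speciation time $\frac12\log\Lambda$. By Theorem 1, the window of order one found there cannot be narrowed by any redefinition of the classes.

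For two points $\pm m$, the two-class bound becomes an equality at the onset of speciation. As $v=|m|^2e^{-2\theta}\to0$, one has $2\phi-1\sim v$ and $\bar R\sim v/2$. Both sides of the bound are then asymptotic to $v$.

**Collapse.** The collapse occurs when the log-likelihood ratio of the final training point exceeds $\log n$. Its width is the standard deviation of this ratio divided by the rate at which its mean grows. With $S=e^{2\alpha}-1$, the variance for points in a thin shell is
$$\Sigma^2=\frac{dS(S+2)}{2(1+S)^2},$$
and the mean grows at rate $dS/(1+S)$. Their combination gives the width $1/\sqrt{2D}$.

At fixed $\alpha$ this is the classical normal approximation for spherical codes [13, 14]. We prove it in Appendix E because we need it uniformly in $\alpha$ and for all three observables. For unconditioned Gaussian points the variance is $dS/(1+S)$. The averaged curves are then less steep by a factor $\sqrt{(1+e^{-2\alpha})/2}$.

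Sharp speciation can be built from a sharp collapse. If the training points receive independent fair binary labels, the average of $\phi$ is $(1+\phi_C)/2$. Slopes of order $\sqrt D$ therefore occur with two classes.

## Generalization to arbitrary datasets

With $\gamma=e^{-2\theta}$, the backward process is equivalent to observing $y_\gamma=\gamma a+B_\gamma$, where $B$ is a Brownian motion [15]. Both $\phi$ and $\psi$ are expected rewards of an optimal guess of the class.

Advancing the backward process strengthens the drift $a$. Split this drift as $m_u+(a-m_u)$, where $m_u$ is the current posterior mean. Strengthening $m_u$ only reprocesses the observation, so it has no first-order effect on an optimal guess. Only the unexplained part $a-m_u$ matters. This leads to the identity, proved in Appendix B,
$$-\partial_\theta\,\mathbb E[g]=\mathbb E[Ng],\qquad N=\int_0^\gamma\epsilon(u)\,(a-m_u)\cdot dB_u . \tag{3}$$
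Here $g$ is the reward, and $\epsilon$ is any deterministic weight with average one. The identity resembles fluctuation–response relations [16] and the bound on influences by the depth of a decision tree [17].

Three weights give the three bounds.

- The weight that minimizes the variance of $N$ gives Theorem 1.
- For $\epsilon=1$, the martingale $N$ is tied to the logarithm of a posterior probability, which cannot exceed zero. This gives Theorem 2(a).
- An affine weight makes $N$ comparable to a Gaussian of variance $2D$. This gives Theorem 2(b).

The averaging in $\bar R$ is necessary: no bound $C\sqrt R$ holds. For the dataset $\{\pm1\}^d$ one has $\psi_C=\Phi(\sqrt\gamma)^d$. Choose $\gamma$ so that $d\,\Phi(-\sqrt\gamma)=1$, and let $d\to\infty$. Then $\gamma\to\infty$ and $|\partial_\theta\psi_C|\sim\gamma/e$. Estimating each coordinate by its sign shows that $R\le4\gamma$.

## Consequences for numerical experiments

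The table evaluates the bounds for the collapse experiments of [3], assuming the exact empirical score. The last two columns are lower bounds on the interval of $\theta$ needed to pass from $0.1$ to $0.9$. They follow from Theorem 2(a) and from integrating (1).

| Dataset | $n$ | $d$ | Slope bound $\sqrt{d/\pi}$ | Slope bound, Thm 2(a) | Width of $\psi_C$ | Width of $\phi_C$ |
|---|---|---|---|---|---|---|
| ImageNet16 | 2000 | 768 | 15.6 | 1.56 | 0.51 | 0.33 |
| ImageNet32 | 2000 | 3072 | 31.3 | 1.56 | 0.51 | 0.33 |
| LSUN | 200 | 12 288 | 62.5 | 1.30 | 0.61 | 0.40 |

For any 200 images, at any resolution, the noise-to-signal amplitude must fall by a factor of at least $1.85$ while $\psi_C$ makes this passage. For $10^{10}$ images the factor is still at least $1.34$.

## Discussion

All three signatures of collapse used in [3] are necessarily rounded: the cloning curve, the histogram of collapse times, and the kink of the excess entropy. The smallest possible width is of order $\min(d,\log n)^{-1/2}$. For image datasets it is set by $\log n$.

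The result can also be read as a statement about codes. The function $1-\psi_C$ is the block error probability of maximum-likelihood decoding. By (2), no code with $n$ words of length $d$ has a steeper error curve, to leading order, than a random code in a thin shell. No power constraint is needed.

Two constants remain open. The largest slope of $\phi$ is determined here only within a factor $\sqrt\pi$, and the largest density of $\hat\theta_C$ within a factor $2$. The proofs also use that the score is exact for some law $P_0$. We do not know what survives for a learned score without this property.

---

# Supplementary Information (SI) Appendix

## A. The backward process as a Gaussian channel

Put $\gamma=e^{-2\theta}$, so that $\partial_\theta=-2\gamma\,\partial_\gamma$. In this Appendix, $I$, $\phi$ and $\psi$ are written as functions of $\gamma$.

The process $e^tx_t-a$ is a Brownian motion at time $1/\gamma$. By time inversion,
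$$y_\gamma:=\gamma e^tx_t=\gamma a+B_\gamma,$$
where $B$ is a standard Brownian motion independent of $a$. Let $\mathcal F_u$ be the filtration of $y$, and let $c$ be the class of $a$. The law of $a$ given $\mathcal F_u$ is proportional to $e^{a\cdot y_u-u|a|^2/2}P_0(da)$. Clones made at time $u$ end at independent samples of this law. Define
$$m_u=\mathbb E[a\mid\mathcal F_u],\qquad M(u)=\mathbb E|a-m_u|^2 .$$

We use three standard facts, valid when $\mathbb E|a|^2<\infty$.

**(A1)** For $u>0$, $p_k(u)$ is a smooth function of $y_u$, with $\nabla p_k=\operatorname{Cov}(1_{c=k},a\mid\mathcal F_u)$. It satisfies $dp_k=\nabla p_k\cdot d\hat B$, where $\hat B_u=y_u-\int_0^um_v\,dv$ is an $\mathcal F$-Brownian motion [18].

**(A2)** $I(\gamma)=\frac12\int_0^\gamma M(u)\,du$, and $M$ is nonincreasing [19]. It is positive unless $P_0$ is a point mass.

**(A3)** The function $u\mapsto e^{2I(u)/d}$ is concave. This is Costa's concavity of entropy power [20], after the transformation $F(u)\mapsto uF(1/u)$, which preserves concavity.

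By (A2), $R=\gamma M(\gamma)$. The substitution $u=\gamma e^{-2v}$ then gives
$$2\bar R=\gamma^2\Big/\int_0^\gamma\frac{du}{M(u)}. \tag{4}$$

For a training set, let $\mu$ be the index of $a$, and let $w_\nu(u)=\mathbb P(\mu=\nu\mid\mathcal F_u)$. The largest weight belongs to the nearest training point. Each $w_\nu$ is a continuous martingale converging to $1_{\mu=\nu}$. Put
$$\ell_u=\log\big(nw_\mu(u)\big)=a\cdot y_u-\tfrac u2|a|^2-\log Z_u,\qquad Z_u=\frac1n\sum_\nu e^{a_\nu\cdot y_u-u|a_\nu|^2/2}.$$
Since $dZ=Z\,m\cdot dy$, Itô's formula gives (see also [21])
$$d\ell_u=(a-m_u)\cdot dB_u+\tfrac12|a-m_u|^2du,\qquad\ell_0=0. \tag{5}$$

## B. The response identity and proof of Theorem 1

### B.1 The identity

Fix $\gamma>0$. A *weight* is a bounded measurable function $\epsilon$ on $[0,\gamma]$ with $\int_0^\gamma\epsilon=\gamma$. Let
$$N_u=\int_0^u\epsilon(v)(a-m_v)\cdot dB_v,\qquad N=N_\gamma .$$
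This is a martingale in the filtration $\mathcal G_u$ generated by $a$ and $(B_v)_{v\le u}$. We have $\mathbb EN=0$ and $\mathbb EN^2=\int_0^\gamma\epsilon^2M$.

**Lemma 1.** *Let $\Psi$ be a smooth function of the vector $p$. Put $V(\gamma)=\mathbb E\Psi(p(\gamma))$ and*
$$g=\Psi(p)+\sum_j\partial_j\Psi(p)\,(1_{c=j}-p_j),\qquad p=p(\gamma).$$
*Then $2\gamma V'(\gamma)=\mathbb E[Ng]$ for every weight. Moreover, $\psi$ is locally Lipschitz, and $2\gamma\psi'(\gamma)=\mathbb E[Nh]$ for a random variable $h\in[0,1]$ with $\mathbb Eh=\psi(\gamma)$.*

*Proof.* By (A1) and Itô's formula,
$$V'=\tfrac12\,\mathbb E\sum_{j,k}\partial_{jk}\Psi\;\nabla p_j\cdot\nabla p_k .$$
Regard $g$ as a function of $c$ and $y_\gamma$. Its gradient in $y_\gamma$ is
$$\nabla g=\sum_{j,k}\partial_{jk}\Psi\,(1_{c=j}-p_j)\,\nabla p_k .$$
This is square integrable, and $\mathbb E[\nabla g\mid\mathcal F_\gamma]=0$.

Given $a$, the variable $g$ is a bounded smooth function of $B_\gamma$. Hence
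$$g=\mathbb E[g\mid a]+\int_0^\gamma\mathbb E[\nabla g\mid\mathcal G_u]\cdot dB_u .$$
The Itô isometry gives
$$\mathbb E[Ng]=\int_0^\gamma\epsilon(u)\,\mathbb E\big[(a-m_u)\cdot\nabla g\big]\,du .$$
The term with $m_u$ vanishes because $m_u$ is $\mathcal F_\gamma$-measurable. Also, (A1) says that $\mathbb E[a(1_{c=j}-p_j)\mid\mathcal F_\gamma]=\nabla p_j$, so $\mathbb E[a\cdot\nabla g]=2V'$. This proves the first claim.

For $\psi$, take $\Psi_\lambda=\lambda^{-1}\log\sum_ke^{\lambda p_k}$. The corresponding reward is
$$g_\lambda=\sigma_c-\lambda^{-1}\sum_k\sigma_k\log\sigma_k,\qquad \sigma_k=\frac{e^{\lambda p_k}}{\sum_j e^{\lambda p_j}} .$$
As $\lambda\to\infty$, it converges boundedly to $h=1_{c\in A}/|A|$, where $A$ is the set of maximizers of $p$. Clearly $\mathbb Eh=\psi$.

Thus $V_\lambda\to\psi$ and $2\gamma V_\lambda'\to\mathbb E[Nh]$, and the latter limit does not depend on the weight. Taking $\epsilon=1$ shows that $V'_\lambda$ is locally bounded, uniformly in $\lambda\ge1$. Dominated convergence finishes the proof. ∎

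We always use this version of $\psi'$. It is nonnegative because $\Psi_\lambda$ is convex.

### B.2 The affine weight

For $\beta>0$ and $S=e^{2\beta}-1$, define
$$\epsilon_\beta(u)=\frac{1+Su/\gamma}{1+S/2},\qquad J(u)=\frac d2\log\Big(1+\frac{Su}\gamma\Big).$$
The weight $\epsilon_\beta$ is increasing and at most $2$. For a continuous function $F$ with $F(0)=0$, write
$$\begin{aligned}\mathcal L[F]&=\epsilon_\beta(\gamma)^2F(\gamma)-\int_0^\gamma(\epsilon_\beta^2)'F\,du\\&=\epsilon_\beta(0)^2F(\gamma)+\int_0^\gamma(\epsilon_\beta^2)'(u)\,[F(\gamma)-F(u)]\,du .\end{aligned} \tag{6}$$
This is $\int_0^\gamma\epsilon_\beta^2\,dF$, integrated by parts.

**Lemma 2.** *Suppose that $I(\gamma)\le\beta d$. Then, for $u\le\gamma$,*
$$I(\gamma)-I(u)\le J(\gamma)-J(u),\qquad uM(u)\le2d\tanh\beta .$$
*Moreover, $\int_0^\gamma\epsilon_\beta^2M=2\mathcal L[I]\le2\mathcal L[J]=2d\tanh\beta$.*

*Proof.* Put $S_1=e^{2I(\gamma)/d}-1\le S$. By (A3), $e^{2I(u)/d}\ge1+S_1u/\gamma$. Therefore
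$$I(\gamma)-I(u)\le\frac d2\log\frac{1+S_1}{1+S_1u/\gamma}\le\frac d2\log\frac{1+S}{1+Su/\gamma}=J(\gamma)-J(u).$$
The second line of (6) now gives $\mathcal L[I]\le\mathcal L[J]$. Direct integration gives $2\mathcal L[J]=dS/(1+S/2)=2d\tanh\beta$.

Finally, a concave function $F$ with $F(0)=1$ satisfies $uF'(u)\le F(u)-1$. For $F=e^{2I/d}$ this reads $uM(u)\le d(1-e^{-2I(u)/d})$. The right side is at most $d(1-e^{-2\beta})\le2d\tanh\beta$. ∎

### B.3 Proof of Theorem 1

By (4) and Cauchy–Schwarz, the minimum of $\int\epsilon^2M$ over weights is $2\bar R$. It is attained for $\epsilon$ proportional to $1/M$. Lemma 2 with $\beta=I/d$ therefore gives $\bar R\le d\tanh(I/d)$.

With the minimizing weight, Lemma 1 gives
$$|\partial_\theta V|\le\sqrt{2\bar R\operatorname{Var}g}.$$
The same holds for $\psi$, with $\operatorname{Var}h\le\psi(1-\psi)$.

For $\phi$, take $\Psi=|p|^2=:r$. Then $g=2p_c-r$ and $\mathbb Eg=\phi$, while
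$$\mathbb Eg^2=\mathbb E\Big[4\sum_kp_k^3-3r^2\Big].$$
Since $\sum p_k^3\le r^{3/2}\le(r+r^2)/2$, we get $\mathbb Eg^2\le\mathbb E[2r-r^2]\le2\phi-\phi^2$. Hence $\operatorname{Var}g\le2\phi(1-\phi)$.

For two classes, $\sum p_k^3=(3r-1)/2$. Hence $\operatorname{Var}g\le6\phi-2-4\phi^2=2(2\phi-1)(1-\phi)$. ∎

## C. The optimal constant

### C.1 Proof of Theorem 2(a)

Take $\epsilon=1$ and $L=\log n$. By the Dambis–Dubins–Schwarz theorem, $N_u=W_{\langle N\rangle_u}$ for a Brownian motion $W$. By (5),
$$N_u+\tfrac12\langle N\rangle_u=\ell_u<L\quad\text{for all }u.$$
The stopping time $\langle N\rangle_\gamma$ is therefore at most $T=\inf\{q:W_q+q/2=L\}$. Since $\mathbb ET<\infty$, optional stopping and Jensen's inequality give
$$|\partial_\theta\psi|=\mathbb E[Nh]\le\mathbb EN_+\le\mathbb E(W_T)_+=\mathbb E(L-T/2)_+ .$$

The density of $T$ is $Lq^{-3/2}\Phi'(v)$, where $v=(L-q/2)/\sqrt q$. We have
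$$\Big|\frac{dv}{dq}\Big|=\frac{L+q/2}{2q^{3/2}},\qquad\frac{(L+q/2)^2}q=v^2+2L .$$
Changing variables to $v$,
$$\mathbb E(L-T/2)_+=2L\int_0^\infty\frac{v\,\Phi'(v)}{\sqrt{v^2+2L}}\,dv\le\sqrt{2L}\int_0^\infty v\,\Phi'(v)\,dv=\sqrt{L/\pi}.\qquad∎$$

### C.2 Proof of Theorem 2(b)

Take $\epsilon=\epsilon_\alpha$. Put $Q=\langle N\rangle_\gamma$ and $q_\mu=\mathbb E[Q\mid\mu]$. Lemma 2 gives $\mathbb EQ\le2D$. To compare $N$ with a Gaussian, we show that $Q$ seldom exceeds $2D$ by much.

**Step 1: $Q$ is close to $q_\mu$.** By (5),
$$Q=2\mathcal L[\ell]-2\int_0^\gamma\epsilon^2(a-m_u)\cdot dB_u .$$
The stochastic integral is centered given $\mu$. Since $\epsilon\le2$, its $L^2$ norm is at most $2\sqrt{2D}$.

Given $\mu$, the variable $\ell_u$ is a function of $B_u$ with gradient $a-m_u$. The Gaussian Poincaré inequality and Lemma 2 give
$$\mathbb E\operatorname{Var}(\ell_u\mid\mu)\le uM(u)\le2D .$$
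The coefficients in the first line of (6) have total absolute mass at most $8$. By Minkowski's inequality,
$$\|Q-q_\mu\|_2\le(16+4)\sqrt{2D}=20\sqrt{2D}. \tag{7}$$

**Step 2: $q_\mu$ is seldom much larger than $2D$.** Let $A=\{\nu:q_\nu>2D\}$, and suppose that $\eta=|A|/n$ is positive. Let $I^A$ be the mutual information for the uniform law on $A$. The chain rule for relative entropy gives
$$\mathbb E[\ell_u\mid\mu\in A]=I^A(u)+K(u).$$
Here $K(u)$ is the relative entropy of the law of $y_u$ given $\mu\in A$ with respect to its unconditional law. Thus $0\le K\le\log(1/\eta)$.

Since $I^A\le\log n$, Lemma 2 gives $2\mathcal L[I^A]\le2D$. The first line of (6) gives $2\mathcal L[K]\le8\log(1/\eta)$. Hence $\mathbb E[q_\mu\mid\mu\in A]\le2D+8\log(1/\eta)$, and
$$\mathbb E(q_\mu-2D)_+\le8\eta\log(1/\eta)\le3. \tag{8}$$
This is also true when $A$ is empty.

**Step 3: Gaussian comparison.** Write $N=N'+N''$, where $N'$ is the value of the martingale when its quadratic variation reaches $q_\mu$, or at time $\gamma$ if it does not. Then $\mathbb EN''=0$. By (7),
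$$\mathbb E(N'')^2=\mathbb E(Q-q_\mu)_+=\tfrac12\mathbb E|Q-q_\mu|\le10\sqrt{2D}.$$
Since $\operatorname{Var}h\le1/4$, it follows that $\mathbb E[N''h]\le2D^{1/4}$.

Given $\mu$, the variable $N'$ is a Brownian motion stopped no later than time $q_\mu$. Put $h_\mu=\mathbb E[h\mid\mu]$, and let $G$ be a standard Gaussian. For every real $k$ we have $N'h\le(N'-k)_++kh$. Therefore
$$\mathbb E[N'h\mid\mu]\le\mathbb E_G(\sqrt{q_\mu}\,G-k)_++kh_\mu .$$
For $k=-\sqrt{q_\mu}\,\Phi^{-1}(h_\mu)$, the right side equals $\sqrt{q_\mu}\,U(h_\mu)$. If $h_\mu\in\{0,1\}$, this bound holds trivially. We have proved
$$|\partial_\theta\psi|\le\mathbb E\big[\sqrt{q_\mu}\,U(h_\mu)\big]+2D^{1/4}. \tag{9}$$

Now use $\sqrt{q_\mu}\le\sqrt{2D}+\sqrt{(q_\mu-2D)_+}$. The function $U$ is concave and at most $(2\pi)^{-1/2}$, and $\mathbb Eh_\mu=\psi$. By (8), the expectation in (9) is at most $\sqrt{2D}\,U(\psi)+\sqrt{3/(2\pi)}$. ∎

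### C.3 Proof of Theorem 4

Let $\gamma=e^{-2\theta_d}$. By (9),
$$|\partial_\theta\psi|\le\sqrt{\mathbb EQ/(2\pi)}+2D^{1/4},\qquad\mathbb EQ=2\mathcal L[I].$$
The hypothesis therefore forces $\mathcal L[J]-\mathcal L[I]=o(d)$.

Write this difference using the second line of (6). By Lemma 2, the boundary term and the integrand are both nonnegative. Since $\alpha\to\alpha_0\in(0,\infty)$, the coefficients $\epsilon(0)^2$ and $\gamma(\epsilon^2)'$ are bounded away from zero. Hence $I(\gamma)=\alpha d-o(d)$, and
$$\frac{I(v\gamma)}d\longrightarrow\tfrac12\log\big(1+(e^{2\alpha_0}-1)v\big)\quad\text{in }L^1([0,1],dv).$$
These functions are increasing, their limit is continuous, and they converge at both endpoints. The convergence is therefore uniform.

For $u\ge\gamma$, we have $I(\gamma)\le I(u)\le\alpha d$. Substituting into $f^e=\alpha-I/d$ proves the claim. ∎

## D. The last change of neighbor and the excess entropy

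### D.1 Proof of Theorem 2(c)

Let $w_{(1)}\ge w_{(2)}$ be the two largest weights, so that $\psi_C=\mathbb Ew_{(1)}$. Let $\hat\gamma=e^{-2\hat\theta_C}$ be the last time at which they are equal. Fix $0<\gamma<\gamma'$, and let $\rho$ be the first such time after $\gamma$.

Let $i,j$ be the two leading indices at time $\gamma'$. Stop the martingale $w_i-w_j$ when it reaches zero. It is nonnegative, and it tends to $1$ on the event $\hat\gamma\le\gamma'$. Thus
$$\mathbb P(\hat\gamma\le\gamma'\mid\mathcal F_{\gamma'})\le(w_{(1)}-w_{(2)})(\gamma'),$$
and so
$$\mathbb P(\gamma<\hat\gamma\le\gamma')\le\mathbb E\big[(w_{(1)}-w_{(2)})(\gamma');\ \rho\le\gamma'\big]. \tag{10}$$

The leader does not change between $\gamma$ and $\rho$. Hence $\mathbb Ew_{(1)}(\rho\wedge\gamma')=\psi_C(\gamma)$. On the event $\rho\le\gamma'$, averaging the martingales of two leaders tied at $\rho$ gives
$$w_{(1)}(\rho)\le\tfrac12\,\mathbb E\big[(w_{(1)}+w_{(2)})(\gamma')\mid\mathcal F_\rho\big].$$
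Consequently,
$$\psi_C(\gamma')-\psi_C(\gamma)=\mathbb E\big[w_{(1)}(\gamma')-w_{(1)}(\rho);\ \rho\le\gamma'\big]$$
is at least half the right side of (10).

Finally, $\hat\gamma$ is almost surely finite because $w_\mu\to1$. It is almost surely positive. Indeed, if there is no tie at positive times, the leader is constant and is determined at time $0^+$. By the zero–one law it would be deterministic, whereas for small $u$ each endpoint of a diameter of the training set leads with probability bounded away from zero. ∎

### D.2 Proof of Theorem 2(d)

We have
$$d\,\partial_\theta^2f^e=\partial_\theta R=-2R+\gamma\,\partial_\theta M,$$
and $R\le2D$ by Lemma 2. Apply Lemma 1 with one class per point and
$$\Psi(w)=\Big|\sum_\nu w_\nu a_\nu\Big|^2-\sum_\nu w_\nu|a_\nu|^2 .$$
Then $V=-M$ and $g=-|a-m_\gamma|^2$. With the weight $\epsilon_\alpha$, we obtain
$$\gamma|\partial_\theta M|\le\sqrt{2D}\;\gamma\,\|a-m_\gamma\|_4^2 .$$

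Let $z=B_\gamma/\sqrt\gamma$, and let $\hat a$ be the training point nearest to $a+z/\sqrt\gamma$. Conditional Jensen gives $\|a-m_\gamma\|_4\le2\|a-\hat a\|_4$. Comparing the distances from $a+z/\sqrt\gamma$ to $\hat a$ and to $a$ gives
$$\sqrt\gamma\,|\hat a-a|\le2\max_{\nu\ne\mu}\frac{|z\cdot(a_\nu-a)|}{|a_\nu-a|}.$$
The maximum is at most $|z|$. Given $\mu$, it is also a maximum of fewer than $n$ absolute values of standard Gaussians. Its $L^4$ norm is therefore $O(\sqrt{\min(d,\log n)})=O(\sqrt D)$. Since $D\ge\tanh(\log2)$, the claim follows. ∎

## E. Thin shells: proof of Theorem 3

Here $D\to\infty$. Let $\eta$ be the Gaussian measure of the shell. The local limit theorem for $\chi^2_d$ gives $\eta\ge c_0D^{-1/2}$ for a constant $c_0>0$. Put
$$S=e^{2\alpha}-1,\qquad\gamma=Se^{2x/\sqrt{2D}},\qquad\Sigma^2=\frac{dS(S+2)}{2(1+S)^2}.$$
Since $D=dS/(S+2)$, we have $D/2\le\Sigma^2\le2D$ and $\sqrt{2D}\,\Sigma=dS/(1+S)$.

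### E.1 The likelihood ratio

Write $Y=y_\gamma/\sqrt\gamma=\sqrt\gamma\,a+z$. Let $\rho_\nu$ be the density of $\mathcal N(\sqrt\gamma\,a_\nu,\mathrm{Id})$, and let $\rho$ be that of $\mathcal N(0,(1+\gamma)\mathrm{Id})$. Define $X=\log[\rho_\mu(Y)/(n\rho(Y))]$. Explicitly,
$$X=\frac d2\log\frac{1+\gamma}{1+S}+\frac{\gamma(|a|^2-d)}{2(1+\gamma)}+\frac{2\sqrt\gamma\,a\cdot z-\gamma(|z|^2-d)}{2(1+\gamma)}. \tag{11}$$

The first term is $(x+o(1))\Sigma$. The second is $O(\Sigma/\sqrt D)$ on the shell. The third is centered, with variance $(1+o(1))\Sigma^2$. It is a linear combination of $a\cdot z/|a|$ and $(|z|^2-d)/\sqrt{2d}$. The joint law of this pair does not depend on $a$, and it tends to the standard Gaussian law in the plane.

Therefore $X/\Sigma$ converges in law to $\mathcal N(x,1)$, uniformly over $a$ in the shell. Set $b=D^{1/4}$, so that $\log(1/\eta)\ll b\ll\Sigma$.

### E.2 The three curves

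Let $\chi=\mathbb E(2w_\mu-1)_+$, for a fixed training set. We claim that
$$\chi\le\phi_C\le\psi_C,\qquad\chi\le\mathbb P(\hat\gamma\le\gamma)\le\psi_C. \tag{12}$$
The first chain follows from $\phi_C=\mathbb Ew_\mu$ and $\sum w_\nu^2\le w_{(1)}$. For the second, a weight $w>1/2$ stays above $1/2$ forever with probability $2w-1$, by optional stopping. Also, if no further tie occurs, the current leader is the final point.

For an upper bound, let $\Omega_\nu$ be the set of $Y$ for which $\nu$ leads. For every training set in the shell,
$$\psi_C\le\mathbb P(X>-b)+\frac1n\sum_\nu\int_{\Omega_\nu}ne^{-b}\rho=\mathbb P(X>-b)+e^{-b}=\Phi(x)+o(1).$$

For a lower bound, condition on $\mu$, $a$ and $z$, and average over the other training points. Each has $\mathbb E\rho_\nu(Y)\le\rho(Y)/\eta$. Thus
$$\mathbb E\big[w_\mu^{-1}-1\mid\mu,a,z\big]\le e^{-X}/\eta. \tag{13}$$
Since $(2w-1)_+\ge1-2(w^{-1}-1)$, the average of $\chi$ over training sets is at least
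$$\mathbb P(X>b)\,(1-2e^{-b}/\eta)=\Phi(x)-o(1).$$

By (12), each of the three quantities is at most $\Phi(x)+o(1)$ surely, and has mean at least $\Phi(x)-o(1)$. Each therefore converges to $\Phi(x)$ in probability.

Compare the times $x=0$ and $x>0$. Each curve has a slope of at least $\sqrt{2D}\,(\Phi(x)-\frac12-o(1))/x$ somewhere between them. Letting $x\to0$ gives the lower bound $(1-o(1))\sqrt{D/\pi}$. Theorems 1 and 2(b) give the stated upper bounds.

For unconditioned Gaussian points, the same argument applies to the averaged curves, with $\eta=1$. The second term of (11) then fluctuates, and the variance of $X$ becomes $(1+o(1))\,dS/(1+S)$, as stated in the main text.

### E.3 The excess entropy

Let $H(x)=d\,f^e=\mathbb E\log(1/w_\mu)\ge0$, evaluated at the time labeled by $x$.

Mutual information is at most the average relative entropy to any reference density. With the reference $\rho$, this gives $H(x)\ge-\mathbb EX$. Hence $H(-k)\ge(k-o(1))\Sigma$ for fixed $k$.

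By (13) and Jensen's inequality, the average of $H(0)$ over training sets is at most
$$\mathbb E\log(1+e^{-X}/\eta)\le\mathbb E|X|+\log(2/\eta)=O(\Sigma).$$
Some training set therefore has $H(0)=O(\Sigma)$. For a large constant $k$, it satisfies
$$H(-k)-2H(0)+H(k)\ge\Sigma .$$
This is a second difference with step $k/\sqrt{2D}$ in $\theta$. It follows that $d\,\partial_\theta^2f^e\ge2D\Sigma/k^2$ somewhere, which is of order $D^{3/2}$. ∎
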